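# Every Stable Denoiser Can Be Consistently Evaluated From One Noisy Band-Limited Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised metrics compare a denoised image with noisy references that the denoiser has not seen. When a scene is recorded once and the denoiser uses all of it, no such reference exists. We prove that evaluation is nevertheless possible in the limit of large images. The clean image is assumed bounded, with a spectrum that omits a known open set of frequencies. The noise is centered, with bounded variance and a bounded range of dependence. Its distribution is otherwise unknown and may differ at every pixel.

Under these conditions, the MSE, the SSIM and every other continuous patch-based metric can be estimated consistently for any bounded Lipschitz denoiser, whatever its receptive field. For quantized data, a similar result holds for arbitrary bounded denoisers: if a suitable random mask hides an arbitrarily small fraction of the input, the mask-averaged error over the *whole* image can be estimated to any prescribed accuracy.

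The spectral gap is necessary. Our estimators are not computationally practical, and we show that for Lipschitz denoisers and low-pass images no estimator has a worst-case error that decays polynomially in the number of pixels.

## 1. Introduction

In microscopy and other scientific applications, denoisers must be assessed without clean images. Marcos Morales et al. (2023) introduced the unsupervised mean squared error (uMSE) for this purpose. It needs no parametric noise model, but it requires three further noisy copies of the scene. Given a single image, they obtain approximate copies by spatial subsampling. This is biased unless neighboring clean pixels are nearly equal, and it scores the denoiser on a subsampled input. Their first three open questions ask for metrics that work from a single image, allow correlated noise, and extend to SSIM.

The main obstacle is the receptive field. If an output pixel depends only on a small patch, one can try to build a reference from pixels outside the patch. However, total-variation denoising, nonlocal filters, attention layers and networks fitted to the test image can make every output depend on every input. Any reference then shares its noise with the estimate that it is meant to judge.

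Holding out a few pixels does not obviously help. It measures how well the denoiser fills in missing pixels, which differs from how well it treats the pixels it sees. Nor can the rest of the image be interpolated from a small held-out set, which has fewer entries than the clean image has degrees of freedom.

We show that a gap in the spectrum of the clean image overcomes this obstacle. The gap may be arbitrarily small, so neighboring pixels need not be similar. A diffraction-limited instrument has such a gap whenever its cutoff is below $\sqrt2$ times the Nyquist frequency, because the corners of the frequency square are then empty.

Our contributions are:

1. A proof that an arbitrarily small held-out fraction of a quantized image suffices to estimate the mask-averaged error of any bounded denoiser on all pixels (Theorem 4.1).
2. A proof that stable denoisers need no held-out pixels, and that a spectral gap is the exact condition on the spectral support for this to hold (Theorem 4.2).
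3. A lower bound showing that this generality rules out polynomial rates (Theorem 4.3).

The first two results allow finite-range correlated noise and cover SSIM. For images with a spectral gap, they answer the three open questions above in the sense of consistency. They do not give exact unbiasedness at a finite image size.

## 2. Background and Related Work

**Noisy references and blind spots.** Noise2Noise (Lehtinen et al., 2018) and the uMSE use independent copies of a scene. Xiang et al. (2026) combine imperfect re-observations with a Gaussian noise model. From one image, the Noise2Self loss gives the MSE up to a constant, provided that each output ignores the corresponding input (Batson & Royer, 2019). We impose no such constraint.

**Stein's unbiased risk estimator (SURE).** For Gaussian noise of known variance, SURE (Stein, 1981) is consistent for Lipschitz denoisers (Bellec & Zhang, 2021). As knowledge of the noise is relaxed, existing self-supervised losses constrain the derivatives of the denoiser (Tachella et al., 2025; Tachella & Davies, 2026). Wild refitting gives upper bounds on the error of black-box estimators under heterogeneous symmetric noise (Wainwright, 2025). For known discrete channels, Ordentlich (2020) shows that loss estimates can fail for highly sensitive denoisers, and uses randomization as a remedy. To our knowledge, no previous result gives consistent evaluation of all Lipschitz denoisers without a noise model.

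**Identifying unknown noise.** Gassiat et al. (2022) identify additive noise that is independent of the signal, from a sample of vectors with dependent clean coordinates. Optical band limits have been used to calibrate photon counts (Heintzmann et al., 2016) and to improve blind-spot networks (Goncharova et al., 2020). In our setting each pixel has its own noise distribution and is observed once, so these distributions cannot be learned.

**Tools.** Lemma A.3 is a local form of Beurling's gap theorem, and its proof follows the classical harmonic-measure argument (Koosis, 1988, Chapter VII). Lemma A.2 uses erasure entropy (Verdú & Weissman, 2008) and averages over an erasure rate, as in the pinning lemma (Montanari, 2008). The lower bound uses additive secret sharing, as in the protocols of Feige et al. (1994).

## 3. Unsupervised Metrics From a Single Image

### 3.1 Images, Denoisers and Metrics

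Images are indexed by $\Lambda=\{1,\dots,N\}^2$. We write $n=N^2$, $\operatorname{avg}_i=n^{-1}\sum_{i\in\Lambda}$ and $\|v\|^2=\operatorname{avg}_i v_i^2$. Shifts of pixels in $\Lambda$ are taken modulo $N$, as a convention for the boundary.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A bounded array $c$ on $\mathbb Z^d$ *misses* an open set $U\subset\mathbb T^d$ if
$$\sum_j c(j)\widehat\psi(j)=0,\qquad \widehat\psi(j):=\int\psi(\omega)e^{-\mathrm i\omega\cdot j}\,d\omega,$$
for every smooth $\psi$ supported in $U$. For a closed set $\Omega\subset\mathbb T^2$, the class $\mathcal X(\Omega)$ consists of the restrictions to $\Lambda$ of arrays in $[-1,1]^{\mathbb Z^2}$ that miss $\mathbb T^2\setminus\Omega$. The class has a *spectral gap* if $\Omega\ne\mathbb T^2$.

A denoiser is a measurable map with values in $[-1,1]^\Lambda$.

**Definition 3.1 (Stability).** Let $\varpi$ be nondecreasing, with $\varpi(t)\to0$ as $t\to0$. A denoiser $f$ is $\varpi$-stable if $\|f(y)-f(y')\|\le\varpi(\|y-y'\|)$ for all $y,y'$.

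Denoisers with Lipschitz constant at most $L$ are stable with $\varpi(t)=Lt$. After clipping, this includes all proximal denoisers with convex regularizers, soft thresholding in any orthonormal basis, and networks with a controlled Lipschitz constant.

**Definition 3.2 (Patch metric).** Given a finite window $W\subset\mathbb Z^2$ and a continuous function $\phi$ on $[-1,1]^W\times[-1,1]^W$, set
$$Q(x,v):=\operatorname{avg}_i\phi(x_{i+W},v_{i+W}).$$

Examples are the MSE, the mean absolute error, and SSIM with its usual positive stabilizing constants (Wang et al., 2004).

### 3.2 Holding Out Pixels

**Definition 3.3 (Random mask).** Fix $\alpha\in(0,1/4]$ and an integer period $M$. Two independent sets of pixels are hidden.

- *Scattered pixels.* Draw $p$ uniformly from $[\alpha,2\alpha]$, and hide each pixel independently with probability $p$.
- *Stripes.* Draw a phase $\varphi$ uniformly from $(\mathbb Z/M\mathbb Z)^2$. Hide pixel $i$ if $(i_a+\varphi_a)\bmod M<\lfloor\alpha M\rfloor$ for $a=1$ or $a=2$.

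Each pixel is hidden with probability at most $4\alpha$. Let $y^{\mathrm{mask}}$ be the noisy image $y$ with its hidden entries replaced by a symbol $*$. For a denoiser acting on masked images and a distribution $\nu$ of periods, define
$$Q_M(x,y):=\mathbb E_{\mathrm{mask}}\,Q\big(x,f(y^{\mathrm{mask}})\big),\qquad \overline Q(x,y):=\sum_M\nu_MQ_M(x,y).$$
These quantities measure the error on all pixels, hidden or not, for the observed noise realization. The map $f$ may include training a network on its masked input.

### 3.3 The Unsupervised Metric

**Definition 3.4.** The unsupervised metric $\mathrm uQ$ is a function of $y$ that minimizes
$$\sup\ \mathbb E\,\big|\mathrm uQ(y)-\overline Q(x,y)\big|,$$
where the supremum is over $x\in\mathcal X(\Omega)$ and over noise distributions satisfying Conditions 1–3 below.

This convex program depends on the denoiser, but on no clean data. Section A.1 shows that it has a minimizer. The program is far too large to solve in practice; our interest is in its value.

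## 4. Statistical Properties of the Proposed Metrics

**Noise model.** The clean image $x$ is deterministic, and $y=x+z$.

**Condition 1 (finite-range dependence).** The vectors $z_A$ and $z_{A'}$ are independent whenever the sets $A,A'$ are at $\ell_\infty$ distance greater than an integer $r\ge0$.

**Condition 2 (centered noise).** For every pixel, $\mathbb Ez_i=0$ and $\mathbb Ez_i^2\le\sigma^2$.

**Condition 3 (quantization, for Theorem 4.1 only).** The entries of $y$ lie in $\gamma\mathbb Z$ for a fixed $\gamma>0$.

Subject to these conditions, the noise distribution may depend arbitrarily on the pixel and on the entire clean image.

**Theoretical guarantees.** The first result requires no regularity of the denoiser.

**Theorem 4.1 (A small held-out set suffices, proof in Section A.1).** *Fix $\Omega\neq\mathbb T^2$, noise parameters $\sigma,r,\gamma$, a patch metric $Q$, and numbers $\alpha\in(0,1/4]$ and $\epsilon>0$. There exist a finitely supported distribution $\nu$ and an integer $N_0$, depending only on these quantities, such that*
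$$\mathbb E\,\big|\mathrm uQ(y)-\overline Q(x,y)\big|\le\epsilon$$
*for every $N\ge N_0$, every denoiser of masked images, every $x\in\mathcal X(\Omega)$, and all noise satisfying Conditions 1–3.*

The proof compares two explanations of the same noisy image. Given the visible pixels, they make the same prediction on a hidden stripe, because the noise there is centered. The difference between their predictions is therefore band-limited and vanishes on the stripe.

By Beurling's argument, vanishing on a wide, distant stripe enlarges the local spectral gap by a fixed amount. An entropy bound allows this step to be repeated until the gap contains every frequency. The step is carried out by a self-adjoint operator, so a vector annihilated by a power of it is annihilated by a single application.

A stable denoiser is barely affected by fine quantization or by a sparse mask, so both can be removed.

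**Theorem 4.2 (Stable denoisers can be evaluated, proof in Section A.2).** *Fix $\sigma>0$, $r$ and $\varpi$. If $\Omega\ne\mathbb T^2$, then for every patch metric $Q$,*
$$\lim_{N\to\infty}\ \sup_{f\ \varpi\text{-stable}}\ \inf_{\widehat Q}\ \sup_{x,\ \mathrm{noise}}\ \mathbb E\,\big|\widehat Q(y)-Q(x,f(y))\big|=0,$$
*where the last supremum is over $x\in\mathcal X(\Omega)$ and noise satisfying Conditions 1 and 2. If $\Omega=\mathbb T^2$, the conclusion fails for the MSE of the zero denoiser.*

The PSNR is therefore also consistently estimable whenever the MSE stays bounded away from zero. Convergence is necessarily slow in the worst case.

**Theorem 4.3 (No polynomial rate, proof in Section A.3).** *Let $\Omega$ contain a neighborhood of the origin, and let $\sigma>0$ and $r=0$. There is $c>0$ such that, for all large $N$, some smooth $1$-Lipschitz denoiser $f$ satisfies*
$$\inf_{\widehat Q}\ \sup_{x,\ \mathrm{noise}}\ \mathbb E\,\big|\widehat Q(y)-\|f(y)-x\|^2\big|\ge c(\log n)^{-7/2},$$
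*with the supremum as in Theorem 4.2.*

## 5. Conclusion and Open Questions

For bounded images with a spectral gap, consistent evaluation of stable denoisers requires neither repeated acquisitions, nor a parametric noise model, nor a limited receptive field. These additional resources matter for the rate: independent references give an MSE estimate with error of order $n^{-1/2}$, while Theorem 4.3 permits at best logarithmic decay. The following questions remain open.

- What is the minimax rate in Theorem 4.2? Our proof uses compactness and supplies no rate.
- Which restrictions on the noise allow efficient estimators with polynomial rates for all Lipschitz denoisers?
- Are the stripes needed in Theorem 4.1?
- Can a nonlinear image model replace the spectral gap?

## A. Proofs

### A.1 Proof of Theorem 4.1

Let $\theta$ denote an admissible pair consisting of a clean image and a noise distribution. An *experiment* of size $N$ consists of a finitely supported prior on $\theta$, a denoiser, and a function $\varsigma(x,x',y)\in[-1,1]$.

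In an experiment, $(\theta,y)$ is drawn from the prior and the noise model. Then $\theta'$, with clean image $x'$, is drawn independently from the posterior given $y$. Thus $(\theta',y)$ has the same distribution as $(\theta,y)$. The mask is independent of $(\theta,\theta',y)$. Set
$$a_M:=\big|\mathbb E\big[\varsigma\,\big(Q_M(x,y)-Q_M(x',y)\big)\big]\big|.$$

**Proposition A.1.** *Consider a sequence of experiments with $N\to\infty$ along which each $a_M$ converges to a limit $a_M^\infty$. Then $a_M^\infty\to0$ as $M\to\infty$.*

#### A.1.1 The proposition implies the theorem

Let $\mathcal A_N$ be the set of sequences $(a_M)_M$ produced by experiments of size $N$. It is a subset of the compact metrizable space $[0,2\|\phi\|_\infty]^{\mathbb N}$. Define the compact set
$$\mathcal K:=\bigcap_{N_0}\overline{\bigcup_{N\ge N_0}\mathcal A_N}.$$
By Proposition A.1, the coordinate functions $a\mapsto a_M$ tend to zero pointwise on $\mathcal K$. They are uniformly bounded, so they tend to zero weakly in $C(\mathcal K)$. Mazur's lemma gives a finitely supported distribution $\nu$ with $\sum_M\nu_Ma_M<\epsilon$ on $\mathcal K$. By compactness, this inequality also holds on $\mathcal A_N$ for all $N$ beyond some $N_0$.

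Fix such an $N$, a denoiser and a prior. Taking $\varsigma$ to be the sign of $\overline Q(x,y)-\overline Q(x',y)$ gives
$$\mathbb E\,\big|\overline Q(x,y)-\overline Q(x',y)\big|<\epsilon.$$
By Jensen's inequality, the posterior mean of $\overline Q$ has Bayes risk below $\epsilon$.

The sample space is countable. Hence the estimators with values in $[-\|\phi\|_\infty,\|\phi\|_\infty]$ form a compact convex set under pointwise convergence. On this set, the risk at each $\theta$ is convex and continuous. The minimax theorem (Fan, 1953) states that the minimax risk is then attained, and equals the supremum of the Bayes risks over finitely supported priors. It is therefore at most $\epsilon$.

It remains to prove Proposition A.1.

#### A.1.2 A limiting Hilbert space

Fix the sequence of experiments, and let $\operatorname{Lim}$ denote the limit along a free ultrafilter on its indices. Let $u$ be the image $y$ with only the *scattered* pixels hidden.

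A *bounded field* is a uniformly bounded sequence of real measurable functions $G(i,p,u)$, one for each experiment. Define
$$\langle G,G'\rangle:=\operatorname{Lim}\ \mathbb E\operatorname{avg}_i G(i,p,u)\,G'(i,p,u).$$
Dividing out the null fields and completing yields a Hilbert space $\mathcal H$. For finite $A\subset\mathbb Z^2$, set
$$(E_AG)(i,p,u):=\mathbb E\big[G(i,p,u)\mid p,\ u_{\Lambda\setminus(i+A)}\big].$$
Each $E_A$ extends to an orthogonal projection on $\mathcal H$, and $E_{A'}E_A=E_{A'}$ when $A\subset A'$.

**Lemma A.2 (Proof in Section A.4.1).** *Fix an integer $R$ and a finite set $A$. Let $M_k\to\infty$ and $\Gamma_k\subset\{j:M_k\le|j|_\infty\le RM_k\}$. Then, for every $g\in\mathcal H$,*
$$E_AE_{\Gamma_k}g-E_{A\cup\Gamma_k}g\to0\quad\text{in }\mathcal H.$$

**Lemma A.3 (Proof in Section A.4.2).** *Given $\beta_0\in(0,1]$ and $\alpha\in(0,1/4]$, there is $\kappa>0$ with the following property. Let $M_k\to\infty$, and let $c_k$ be uniformly bounded complex sequences on $\mathbb Z$ converging pointwise to $c$. Suppose that:*

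- *every $c_k$ misses a fixed open arc of half-length $\beta\in[\beta_0,\pi]$;*
- *$|c_k|=O(e^{-M_k})$ uniformly on an interval of length at least $\alpha M_k/2$ contained in $[0,3M_k]$.*

*Then $c$ misses the concentric arc of half-length $\beta+\kappa$. If $\beta+\kappa>\pi$, then $c=0$.*

Choose $\beta_0\le1$ so that an open square of half-side $2\beta_0$ is disjoint from $\Omega$. With $\kappa$ from Lemma A.3, put
$$K=\lceil\pi/\kappa\rceil,\qquad \tau=\beta_0/K,\qquad R=\lceil3/\tau\rceil.$$
For an integer point $m\in[M,2M)^2$, let $\Gamma(M,m)$ be the set of lattice points in the union of the two bars
$$[m_1,m_1+\lfloor\alpha M\rfloor)\times[-RM,RM],\qquad [-RM,RM]\times[m_2,m_2+\lfloor\alpha M\rfloor).$$

Take any sequence $\Gamma_k$ of such sets with $M_k\to\infty$. Let $T$ be the weak operator limit of $E_{\Gamma_k}$ along any free ultrafilter. It is a self-adjoint contraction with two commutation properties.

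- By Lemma A.2, $E_AT$ is the weak limit of the self-adjoint operators $E_{A\cup\Gamma_k}$. Hence $T$ commutes with every $E_A$.
- For fixed $j$, we have $j\notin\Gamma_k$ for large $k$. Hence $T$ commutes with multiplication by any bounded function of $(p,u_{i+j})$.

#### A.1.3 Enlarging the spectral gap

Let $B=\{-r,\dots,r\}^2$. We say that a bounded family $(h_j)_{j\in\mathbb Z^2}$ in $\mathcal H$ misses $U$ if $j\mapsto\langle g,h_j\rangle$ misses $U$ for every $g\in\mathcal H$.

**Lemma A.4.** *If $(h_j)$ misses $\mathbb T^2\setminus\Omega$ and $E_{j+B}h_j=0$ for all $j$, then $Th_j=0$ for all $j$.*

*Proof.* The condition $E_{j+B}h_j=0$ is preserved by $T$, since the operators commute. Consider any family that satisfies this condition and misses $U_1\times U_2$, where the arcs $U_1,U_2$ have half-length at least $\beta_0$. Fix $g$, and set
$$c_k(j)=\langle g,E_{\Gamma_k}h_j\rangle,\qquad c(j)=\langle g,Th_j\rangle.$$
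Each $c_k$ misses $U_1\times U_2$ and vanishes wherever $j+B\subset\Gamma_k$. A subsequence converges pointwise to $c$.

Let $U_2'$ be $U_2$ shortened by $\tau$ at each end, and let $\psi$ be smooth and supported in $U_2'$. With $\operatorname{sinc}t=\sin t/t$, define
$$w_k(t)=\operatorname{sinc}(\tau t/M_k)^{M_k},\qquad d_k(j_1)=\sum_{j_2}\widehat\psi(j_2)\,w_k(j_2)\,c_k(j_1,j_2).$$
The function $w_k$ is the Fourier transform of a probability measure on $[-\tau,\tau]$. Consequently the $d_k$ are uniformly bounded and miss $U_1$.

For large $k$, we have $|w_k(t)|\le e^{-M_k}$ when $|t|>RM_k-r$. So $d_k=O(e^{-M_k})$ on the columns of the first bar, excluding $r$ columns at each end. Since $w_k\to1$ pointwise, $d_k$ converges along the subsequence to $\sum_{j_2}\widehat\psi(j_2)c(\cdot,j_2)$.

By Lemma A.3, this limit misses $U_1$ lengthened by $\kappa$ at each end. Products of test functions span a dense set of test functions, so $(Th_j)$ misses the product of this longer arc with $U_2'$.

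Start from the square of half-side $2\beta_0$. After at most $K$ applications of $T$, the family misses $\mathbb T\times U$, where $U$ has half-length at least $2\beta_0-K\tau=\beta_0$. Each column then misses $U$.

Now apply Lemma A.3 directly to each column, using the second bar. Every further application of $T$ lengthens $U$ by $\kappa$ at each end. Therefore $T^{2K}h_j=0$. Since $T$ is self-adjoint, $Th_j=0$. ∎

#### A.1.4 Comparing the two explanations

For a tuple $J=(j_1,\dots,j_\ell)$ of offsets, with repetitions allowed, write $x_i^J=\prod_ax_{i+j_a}$. By the Riesz representation theorem, there is a vector $h_J\in\mathcal H$ of norm at most $2$ such that
$$\langle G,h_J\rangle=\operatorname{Lim}\ \mathbb E\big[\varsigma\operatorname{avg}_i(x_i^J-x_i'^J)\,G(i,p,u)\big].$$
We prove that $Th_J=0$ by induction on the length of $J$. For the empty tuple, $h_J=0$. Assume that $Th_J=0$, and consider the family $(h_{(j,J)})_j$.

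**The family misses $\mathbb T^2\setminus\Omega$.** Let $\psi$ be smooth and supported outside $\Omega$. The sum $\sum_j\widehat\psi(j)x_{i+j}$ would vanish if the shifts did not wrap around. Since $\widehat\psi$ is summable, the average of its absolute value over $i$ tends to zero, uniformly over $\mathcal X(\Omega)$. The same holds for $x'$.

**A hidden noisy pixel can replace a clean one.** Let $G$ be a bounded field such that $G(i,p,u)$ does not depend on $u_{i+j+B}$. We claim that
$$\mathbb E\big[\varsigma\operatorname{avg}_i x_i^J\,z_{i+j}\,G(i,p,u)\big]\to0.\tag{1}$$
The mask is independent of $(\varsigma,x,y)$. Hence the expectation is unchanged if the $i$th term is multiplied by
$$\chi_i=p^{-|B|}\,\mathbf 1\{u=*\text{ on }i+j+B\}.$$
Condition on $\theta$, $p$ and $u$. The variables $z_{i+j}$ with $\chi_i\ne0$ lie at distance greater than $r$ from every visible pixel. By Condition 1, their joint distribution given $\theta$ is unaffected by the visible values.

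These variables are centered, and each is correlated with at most $|B|$ of them. The modified average therefore has second moment at most $|B|\sigma^2\|G\|_\infty^2\alpha^{-2|B|}/n$. As $|\varsigma|\le1$, this proves (1).

The same argument applies to $x'$ and $y-x'$. Consequently,
$$\langle G,h_{(j,J)}\rangle=\operatorname{Lim}\ \mathbb E\big[\varsigma\operatorname{avg}_i(x_i^J-x_i'^J)\,y_{i+j}\,G(i,p,u)\big].$$
For $L>0$, let $V_L$ denote multiplication by $u_{i+j}/(1-p)$ when that pixel is visible and at most $L$ in magnitude, and by zero otherwise. Averaging over the mask at $i+j$, and using $\mathbb Ey_{i+j}^2\le1+\sigma^2$, gives
$$\big|\langle G,h_{(j,J)}\rangle-\langle V_LG,h_J\rangle\big|\le2(1+\sigma^2)\|G\|_\infty/L.\tag{2}$$

**The induction step.** For any bounded field $F$, apply (2) to $G=E_{j+B}E_{\Gamma_k}F$ and pass to the limit in $k$. The commutation properties give
$$\langle V_LE_{j+B}TF,h_J\rangle=\langle V_LE_{j+B}F,Th_J\rangle=0.$$
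Letting $L\to\infty$ yields $\langle E_{j+B}TF,h_{(j,J)}\rangle=0$. Hence $E_{j+B}Th_{(j,J)}=0$ for every $j$.

Lemma A.4, applied to the family $(Th_{(j,J)})_j$, gives $T^2h_{(j,J)}=0$. Thus $Th_{(j,J)}=0$, which completes the induction.

We have $\|E_{\Gamma_k}h_J\|_{\mathcal H}^2=\langle h_J,E_{\Gamma_k}h_J\rangle$. The sequence $\Gamma_k$ and its ultrafilter were arbitrary, so
$$\lim_{M\to\infty}\ \max_m\ \|E_{\Gamma(M,m)}h_J\|_{\mathcal H}=0\qquad\text{for every }J.\tag{3}$$

#### A.1.5 Proof of Proposition A.1

Approximate $\phi$ uniformly by a polynomial. It then suffices to treat a single term $x_i^J\,q\big(f(y^{\mathrm{mask}})_{i+W}\big)$, where $q$ is a monomial, so that $|q|\le1$.

Fix $M$. For $m\in[M,2M)^2$, let $G^m(i,p,u)$ be the value of $q\big(f(y^{\mathrm{mask}})_{i+W}\big)$ when the stripes have phase $\varphi=-(i+m)\bmod M$. For each $i$, averaging over $m$ is the same as averaging over the phase.

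With this phase, the stripes hide $i+\Gamma(M,m)$, except for a vanishing fraction of pixels $i$ near the boundary. Thus $E_{\Gamma(M,m)}G^m=G^m$ in $\mathcal H$. The limiting contribution of the term is
$$\Big|M^{-2}\sum_m\langle G^m,h_J\rangle\Big|\le\max_m\|E_{\Gamma(M,m)}h_J\|_{\mathcal H},$$
which tends to zero by (3). This proves Proposition A.1, and hence Theorem 4.1. ∎

### A.2 Proof of Theorem 4.2

Suppose that $\Omega\ne\mathbb T^2$, and fix $\epsilon>0$. Round each entry of $y$ independently to one of its neighbors in $\gamma\mathbb Z$, with probabilities that preserve its value on average. For $\gamma\le1$, the resulting image $\tilde y$ satisfies Conditions 1–3 with variance bound $\sigma^2+1$.

Let $y^\circ$ be the masked version of $\tilde y$ with $*$ replaced by zero. For every distribution of periods,
$$\mathbb E\|y-y^\circ\|^2\le\gamma^2+4\alpha(1+\sigma^2).$$
By uniform continuity of $\phi$, there is a constant $C$, depending only on $\phi$, $W$ and $\epsilon$, such that
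$$|Q(x,v)-Q(x,v')|\le\epsilon+C\|v-v'\|^2.$$
Stability, boundedness of $f$ and Markov's inequality now allow us to choose $\alpha$ and $\gamma$, independently of $N$ and $f$, so that
$$\mathbb E\,|Q(x,f(y))-Q(x,f(y^\circ))|\le2\epsilon.$$

Apply Theorem 4.1 to the denoiser that replaces $*$ by zero and then applies $f$. For all large $N$, the estimator $\widehat Q(y)=\mathbb E[\mathrm uQ(\tilde y)\mid y]$ has risk at most $3\epsilon$.

If $\Omega=\mathbb T^2$, let $\lambda=\min(\sigma,1)$. An image of independent random signs times $\lambda$ can be a noiseless image, or pure noise added to $x=0$. The zero denoiser has MSE $\lambda^2$ in the first case and $0$ in the second. Every estimator therefore has worst-case risk at least $\lambda^2/2$. ∎

### A.3 Proof of Theorem 4.3

We construct two priors whose observations are asymptotically indistinguishable. The denoiser follows the signal under one and the noise under the other.

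**Images.** Choose $b>0$ with $[-b,b]^2\subset\Omega$. Set
$$\ell=\lceil5\log n\rceil,\quad D=2\lceil e\ell/b\rceil+1,\quad s=\frac1{4\sqrt{\log n}},\quad\lambda=\min(\sigma,1).$$
The array $\operatorname{sinc}(bj_1/\ell)^\ell\operatorname{sinc}(bj_2/\ell)^\ell$ misses $\mathbb T^2\setminus\Omega$. It is at most $n^{-5}$ in magnitude outside the central $D\times D$ block. Divide it by its Euclidean norm on that block, which is at least one.

Place $\lfloor N/D\rfloor^2$ disjoint blocks in $\Lambda$. Let $\Phi_l$ be the translate of this array centered on block $l$, and let $v_l$ be its restriction to the block, a Euclidean unit vector. For independent standard Gaussians $\xi_l$, put
$$x=s\sum_l\xi_l\Phi_l,\qquad x^\circ=s\sum_l\xi_lv_l.$$
With probability tending to one, $\max_l|\xi_l|\le2\sqrt{\log n}$. On this event, $\max_i|x_i-x_i^\circ|\le n^{-4}$ and $x\in\mathcal X(\Omega)$. Conditioning the priors on this event changes all probabilities by $o(1)$.

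**Noise.** Let $Y=x+sg$, where $g$ is standard white Gaussian noise. Attach a tag $t_i\in\mathbb R/\mathbb Z$ to each pixel. Tags outside the blocks are zero. Independently in each block $l$, they are generated as follows.

- *Prior 0.* The tags are uniform subject to $\sum_it_i=\xi_l\bmod1$.
- *Prior 1.* Offsets $o_i$ are uniform subject to $\sum_io_i=0\bmod1$, and $t_i=o_i+v_l(i)(Y_i-x_i^\circ)/s\bmod1$.

Obtain $y_i$ by independent mean-preserving rounding of $Y_i$ to $\lambda(\mathbb Z+t_i)$. Regard the tags in prior 0, and the offsets in prior 1, as parameters of the noise distribution. Given these parameters and $\xi$, the noise is independent across pixels and centered. Its variance is at most $s^2+\lambda^2/4\le\sigma^2$ for large $n$.

**Indistinguishability.** Replacing $x$ by $x^\circ$ in $Y$ changes the joint distribution of parameters and data by $o(1)$ in total variation, because the Gaussian mean moves by at most $n^{-7/2}=o(s)$ in Euclidean norm. Make this replacement, and put $\zeta_l=\sum_iv_l(i)g_i$. On block $l$,
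$$Y=s\big((\xi_l+\zeta_l)v_l+g^\perp\big),$$
where $g^\perp$ is independent of the independent standard Gaussians $\xi_l$ and $\zeta_l$.

Given $(\xi,g)$, the tags are uniform with sum $\xi_l$ under prior 0, and uniform with sum $\zeta_l$ under prior 1. Exchanging $\xi_l$ and $\zeta_l$ shows that $y$ has the same distribution under both priors.

**The denoiser.** Define
$$f(y)=\frac{\lambda}{2\pi D}\sum_lv_l\,\sin\Big(\frac{2\pi}\lambda\sum_{i\in\text{block }l}y_i\Big).$$
This map is smooth, bounded by one and $1$-Lipschitz. The sine equals $\sin2\pi\xi_l$ under prior 0 and $\sin2\pi\zeta_l$ under prior 1.

Since $\mathbb E[\xi_l\sin2\pi\xi_l]=2\pi e^{-2\pi^2}$, the two expectations of $\|f(y)-x^\circ\|^2$ differ by
$$\frac{2\lfloor N/D\rfloor^2}{n}\cdot\frac{\lambda s\,e^{-2\pi^2}}D\ \ge\ c'(\log n)^{-7/2}.$$
The blocks are independent, so both standard deviations are $O(n^{-1/2})$. Replacing $x^\circ$ by $x$ in the loss changes it by $O(n^{-4})$. Hence, under at least one prior, any estimator errs by a third of this difference with probability at least $1/2-o(1)$. ∎

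### A.4 Proof of Auxiliary Results

#### A.4.1 Proof of Lemma A.2

We write $H$ for entropy and $I$ for mutual information. Since $y_i\in\gamma\mathbb Z$ and $\mathbb Ey_i^2\le1+\sigma^2$, the entropies of $y_i$ and $u_i$ are bounded by a constant $C_0=C_0(\sigma,\gamma)$.

For finite disjoint sets $A,A'\subset\mathbb Z^2$, define
$$S(A)=\operatorname{Lim}\operatorname{avg}_iH\big(u_{i+A}\mid p,\ u_{\Lambda\setminus(i+A)}\big),$$
$$\Delta(A,A')=\operatorname{Lim}\operatorname{avg}_iI\big(u_{i+A};u_{i+A'}\mid p,\ u_{\Lambda\setminus(i+(A\cup A'))}\big).$$
Both are translation invariant, and $0\le S(A)\le C_0|A|$. The chain rule gives
$$S(A\cup A')=S(A)+S(A')+\Delta(A,A').\tag{4}$$
Also, $\Delta(A,A')$ increases with $A'$, because it is the increase in the conditional entropy of $u_{i+A}$ caused by withholding $u_{i+A'}$.

**Step 1: large squares.** By (4), $S$ is superadditive. Tiling shows that $e(M):=M^{-2}S(\{1,\dots,M\}^2)$ converges to its supremum, which is finite.

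Let $P$ be a square of side $M$, and let $P'$ be the concentric square of side $tM$, where $t=2R+1$. The ring $C=P'\setminus P$ is tiled by $t^2-1$ translates of $P$. Therefore
$$\Delta(P,C)\le t^2M^2\big(e(tM)-e(M)\big)=o(M^2).\tag{5}$$

**Step 2: one pixel.** Fix an experiment, a position of $P$ in $\Lambda$, and a value of $p$. Let $O$ be the complement of $P'$. Write $u^s$ for the image erased independently at rate $s$; symbols without a superscript refer to rate $p$. The function
$$\Psi(s)=I(u_P^s;u_C\mid u_O)$$
is a nonnegative polynomial on $[0,1]$. Differentiating the erasure probabilities and applying the chain rule gives
$$-\Psi'(s)=\sum_{j\in P}I_j(s),\qquad I_j(s):=I\big(y_j;u_C\mid u^s_{P\setminus j},u_O\big).$$
Hence $\int_p^{p+\eta}\sum_jI_j(s)\,ds\le\Psi(p)$ for $0<\eta\le1/2$.

Let $H_j(s)=H(y_j\mid u^s_{\Lambda\setminus j})$. It is nondecreasing in $s$ and takes values in $[0,C_0]$. Additional erasures increase conditional entropy, so for $s\in[p,p+\eta]$,
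$$I_j(p)\le H\big(y_j\mid u^s_{P\setminus j},u_O\big)-H_j(p)\le I_j(s)+H_j(p+\eta)-H_j(p).$$
The average of $H_j(p+\eta)-H_j(p)$ over $p\in[\alpha,2\alpha]$ is at most $C_0\eta/\alpha$. Replacing $y_j$ by $u_j$ can only reduce $I_j(p)$. Averaging over $s$, $j$, $p$ and the position of $P$, we obtain
$$M^{-2}\sum_{j\in P}\Delta(\{j\},C)\le\frac{\Delta(P,C)}{\eta M^2}+\frac{C_0\eta}\alpha.$$

For $M=M_k$, we have $j+\Gamma_k\subset C$ for every $j\in P$. The left side is therefore at least $\Delta(\{0\},\Gamma_k)$. Using (5), and then letting $\eta\to0$, gives $\Delta(\{0\},\Gamma_k)\to0$.

Fixed translates of $\Gamma_k$ satisfy the same hypothesis, with slightly smaller $M_k$ and larger $R$. Hence $\Delta(\{a\},\Gamma_k)\to0$ for each fixed $a$.

**Step 3: finite sets.** Expand $\Delta(A,\Gamma_k)$ by the chain rule over the pixels $a\in A$. The term for $a$ differs from $\Delta(\{a\},\Gamma_k)$ only in that some other pixels of $A$ are omitted from the conditioning.

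Given $p$, these pixels are all erased with probability at least $\alpha^{|A|}$, independently of the image and the rest of the mask. Conditional mutual information is an average of nonnegative terms over the conditioning values. Therefore
$$\Delta(A,\Gamma_k)\le\alpha^{-|A|}\sum_{a\in A}\Delta(\{a\},\Gamma_k)\to0.$$

**Step 4: projections.** Let $|G|\le1$. Both $E_AE_{\Gamma_k}G$ and $E_{A\cup\Gamma_k}G$ are obtained by integrating $E_{\Gamma_k}G$ over $u_{i+A}$. The first uses the conditional distribution given all other pixels. The second omits $u_{i+\Gamma_k}$ from the conditioning. Pinsker's inequality gives
$$\|E_AE_{\Gamma_k}G-E_{A\cup\Gamma_k}G\|_{\mathcal H}^2\le2\Delta(A,\Gamma_k)\to0.$$
Bounded fields are dense in $\mathcal H$, and the operators are contractions, so the lemma follows. ∎

#### A.4.2 Proof of Lemma A.3

After modulation and scaling, the arc is $(-\beta,\beta)$, $|c_k|\le1$, and $|c_k|\le e^{-M_k}$ on the given interval. Below, $C$ denotes absolute constants. For $\zeta=\xi+\mathrm i\eta$, define
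$$F_k(\zeta)=\sum_j\frac{c_k(j)}{(j-\zeta)^2},$$
and define $F$ in the same way from $c$. For $|\eta|\ge1$, we have $|F_k|\le5$ and $F_k\to F$ pointwise. We use the identity
$$(j-\zeta)^{-2}=-\int_0^\infty t\,e^{\mathrm it(\zeta-j)}\,dt,\qquad\eta>0.\tag{6}$$

**Step 1: the gap gives decay.** We claim that
$$|F_k(\zeta)|\le5e^{-\beta(|\eta|-1)}\qquad\text{for }|\eta|\ge1.\tag{7}$$
Suppose first that $c_k$ is summable. By (6), $F_k$ is an integral over $t\ge\beta$. So $e^{-\mathrm i\beta\zeta}F_k$ is bounded on $\eta\ge1$, and the maximum principle for a half-plane gives (7) there.

In general, multiply $c_k(j)$ by $\operatorname{sinc}^2(\varepsilon j)$, which shortens the gap by $2\varepsilon$ at each end, and let $\varepsilon\to0$. The lower half-plane is symmetric.

**Step 2: the interval gives a small boundary value.** Write $M=M_k$. Let $m$ be the midpoint of the interval, and let $\rho=\alpha M/8$. Let $\tilde F_k$ be the sum defining $F_k$ with the terms in the interval removed.

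For large $M$, the function $\tilde F_k$ is analytic and bounded by $C$ on the disk $|\zeta-m|\le\rho$. Moreover, $|F_k-\tilde F_k|\le5e^{-M}$ when $|\eta|\ge1$. By (7),
$$|\tilde F_k|\le Ce^{-\beta_0\alpha M/16}$$
on the two thirds of the boundary circle where $|\eta|\ge\rho/2$.

These arcs have harmonic measure at least $2/9$ from every point of the concentric disk of radius $\rho/2$. Since $\log|\tilde F_k|$ is subharmonic,
$$|F_k(\xi+\mathrm i)|\le Ce^{-aM}\quad\text{for }|\xi-m|\le\rho/4,\qquad a:=\beta_0\alpha/72.\tag{8}$$

**Step 3: the decay improves.** Fix $\zeta$ with $\eta>1$. For large $M$, the segment in (8) lies within distance $4M$ of $\zeta$. Its harmonic measure at $\zeta$ in the half-plane $\eta>1$ is therefore at least $\alpha(\eta-1)/(256\pi M)$.

Apply subharmonicity to the logarithm of the bounded function $|e^{-\mathrm i\beta\zeta}F_k|$, and let $k\to\infty$. This gives
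$$|F(\xi+\mathrm i\eta)|\le Ce^{-(\beta+\kappa)\eta}\quad\text{for all }\xi\in\mathbb R,\ \eta>1,\qquad\kappa:=\frac{a\alpha}{256\pi}.\tag{9}$$

**Step 4: faster decay gives a larger gap.** Let $\psi$ be smooth, with compact support in $(0,t_0)$ for some $t_0<\beta+\kappa$. Set
$$g_\eta(\xi)=\frac1{2\pi}\int t^{-1}\psi(t)\,e^{t\eta}e^{-\mathrm it\xi}\,dt.$$
Two integrations by parts show that $\|g_\eta\|_{L^1}=O(\eta^2e^{t_0\eta})$. By (6) and Fourier inversion,
$$\sum_jc(j)\widehat\psi(j)=-\int F(\xi+\mathrm i\eta)\,g_\eta(\xi)\,d\xi.$$
The right side tends to zero as $\eta\to\infty$, by (9). Thus $c$ misses $(0,\beta+\kappa)$.

The same argument in the lower half-plane handles $(-\beta-\kappa,0)$. As a bounded pointwise limit of the $c_k$, the sequence $c$ also misses $(-\beta,\beta)$. A partition of unity completes the proof. ∎
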